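# Approximate Vanishing Ideal Computations in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *oracle approximate vanishing ideal algorithm* (OAVI) describes $m$ points in $[0,1]^n$ by polynomials whose mean squared value over the points is at most $\psi$. Its output is known to have size $O(n^D)$, where $D=\lceil\log_4(1/\psi)\rceil$, regardless of $m$. In this paper, we identify the property of the data that governs the exponent. Let the features come from an arbitrary function class, and let $\gamma_*$ be the margin at which the *fat-shattering dimension* of the class becomes finite. If OAVI's coefficient bound is large enough and $\psi$ is not a power of $\gamma_*^2$, the worst-case output size is $\Theta(n^q)$, where $q=\lceil\log\psi/\log\gamma_*^2\rceil$, and $q=1$ if $\gamma_*=0$. Under the smaller coefficient bound assumed in earlier work, the exponent lies between $q$ and $3q$. As a consequence, OAVI runs in time linear in both $m$ and $n$ at every tolerance if and only if the feature class has finite fat-shattering dimension at every margin.

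## 1 Introduction

Polynomial equations that a data set nearly satisfies make useful nonlinear features for classification (Heldt et al., 2009; Livni et al., 2013). The equations satisfied exactly by $X=\{\mathbf x_1,\dots,\mathbf x_m\}\subseteq[0,1]^n$ form its *vanishing ideal*. To cope with noise, the *oracle approximate vanishing ideal algorithm* (OAVI) of Wirth and Pokutta (2022) instead looks for polynomials with mean squared error at most $\psi$ and coefficient $\ell_1$-norm at most $\tau$. It returns a set $\mathcal G$ of such *generators* and a set $\mathcal O$ of monomials from which they are built. Its cost is governed by $|\mathcal G|+|\mathcal O|$.

Wirth, Kera, and Pokutta (2023, Theorem 4.2) proved that this quantity is bounded independently of the number of samples:

$$|\mathcal G|+|\mathcal O|\le\binom{D+n}{D}\quad\text{for}\quad D=\Big\lceil\frac{\log(1/\psi)}{\log 4}\Big\rceil\quad\text{and}\quad\tau\ge(3/2)^D.\tag{1.1}$$

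The number of features remains an obstacle. For $\psi=10^{-4}$, the bound is of order $n^7$. Pelleriti et al. (2025), who apply OAVI to hidden layers of neural networks, have to reduce the dimension first. However, features such as neurons or noisy measurements of a few latent quantities are far from arbitrary, and (1.1) does not use their structure. This raises the question that we study: *which property of the features determines the exponent of $n$?*

### 1.1 Contributions

We show that the answer is a single number, the *critical margin* $\gamma_*\in[0,1/2]$ of the feature class.

**The exact exponent.** For every feature class and all large $\tau$, including $\tau=\infty$, the correct exponent is obtained from (1.1) by replacing $4$ with $\gamma_*^{-2}$ (Theorem 4.1). We exclude only the tolerances at which the exponent jumps. At those, $\gamma_*$ does not determine the answer.

**Bounds for individual data sets.** Suppose that $X$ has fat-shattering dimension $v$ at a margin $\gamma$ with $\gamma^{2q}<\psi$. Then, for large $\tau$, the output size is at most $e^{O(v+1)}n^q$ (Theorem 4.2). The exponential dependence on $v$ is necessary. A second bound covers moderate $\tau$ (Theorem 4.5).

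**Linear computational complexity in $m$ and $n$.** For every $\tau\ge2$, OAVI runs in time $O(mn)$ when $\psi>\gamma_*^2$. When $\psi<\gamma_*^2$, its worst-case output is at least quadratic in $n$ (Corollary 4.9).

**The cost of noise.** For a class with $\gamma_*=0$ observed with noise of amplitude $\sigma$, the exponent is $\lceil\log\psi/\log\sigma^2\rceil$. Independent noise already attains it (Corollary 5.1).

### 1.2 Related work

Generators of the exact vanishing ideal can be computed with the algorithm of Möller and Buchberger (1982). Approximate variants include those of Heldt et al. (2009) and Livni et al. (2013), as well as the *approximate Buchberger–Möller algorithm* (ABM) of Limbeck (2013). For OAVI with $\tau=\infty$, Wirth and Pokutta (2022) proved $|\mathcal O|\le m$ and $|\mathcal G|\le mn$. The result closest to ours is (1.1), which follows from the smallness of products of centered variables. We reuse that idea with centers that vary from sample to sample. Such centers need not be polynomials available to the algorithm, and this is the main difficulty.

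In the exact setting, the connection between vanishing ideals and shattering is classical (Anstee et al., 2002; Moran and Rashtchian, 2016); see Hanneke et al. (2026) for larger alphabets. There, the exponent of $n$ is a combinatorial dimension, as in the Sauer–Shelah lemma. For $\psi>0$, we find that the exponent is set by a margin, and the dimension enters only the constant.

The fat-shattering dimension (Kearns and Schapire, 1994) characterizes uniform convergence (Alon et al., 1997) and controls packing numbers (Mendelson and Vershynin, 2003). Packing bounds suffice for the case $\gamma_*=0$ of our upper bound, but they lose constant factors in the margin, which changes the exponent when $\gamma_*>0$. Partial concept classes avoid this loss (Long, 2001; Alon et al., 2021), and Aiyer et al. (2026) and Alon et al. (2026) use them to build covers at the optimal scale. Our Lemma 4.3 is an instance of their technique, and we claim no novelty for it. The potential argument in Lemma 4.4 is in the spirit of the energy increment of Frieze and Kannan (1999).

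## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. We denote the variables by $t_1<\dots<t_n$ and order *terms* (monomials) degree-lexicographically. A term of degree $d$ is always written as $t_{i_1}\cdots t_{i_d}$ with $i_1\le\dots\le i_d$. A polynomial $g$ is *monic* if its largest term has coefficient $1$, and $\|g\|_1$ is the $\ell_1$-norm of its coefficients. An *order ideal* is a set of terms closed under taking divisors. For a set of terms $\mathcal O$, we write $\mathcal O_d$ for its members of degree $d$.

Data sets may contain repeated points. For functions $f,g\colon[m]\to\mathbb R$, let
$$\langle f,g\rangle=\frac1m\sum_{j=1}^m f(j)g(j),\qquad\|f\|^2=\langle f,f\rangle .$$
Given $X$, we regard a polynomial $g$ also as the function $j\mapsto g(\mathbf x_j)$. Its *mean squared error* is then $\|g\|^2$. Throughout, $0<\psi<1$ and $2\le\tau\le\infty$.

**Definition 2.1** (Feature class). A *feature class* is a nonempty set $\mathcal F$ of functions from a set $\Omega$ to $[0,1]$. An *$\mathcal F$-data set* consists of the points $\mathbf x_j=(f_1(\omega_j),\dots,f_n(\omega_j))$ for some $f_1,\dots,f_n\in\mathcal F$ and $\omega_1,\dots,\omega_m\in\Omega$.

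**Definition 2.2** (Critical margin). Let $\gamma>0$. A finite set $Z\subseteq\Omega$ is *$\gamma$-shattered* if there are thresholds $(r_\omega)_{\omega\in Z}$ such that, for every $\xi\in\{\pm1\}^Z$, some $f\in\mathcal F$ satisfies
$$\xi_\omega\,(f(\omega)-r_\omega)\ge\gamma\quad\text{for all }\omega\in Z.$$
The *fat-shattering dimension* $\operatorname{fat}_\gamma(\mathcal F)$ is the supremum of the sizes of such sets. The *critical margin* is
$$\gamma_*=\inf\{\gamma>0\mid\operatorname{fat}_\gamma(\mathcal F)<\infty\}\in[0,1/2].$$

For a data set $X$, let $\operatorname{fat}_\gamma(X)$ be the fat-shattering dimension of $t_1,\dots,t_n$ as functions on $[m]$. Every $\mathcal F$-data set satisfies $\operatorname{fat}_\gamma(X)\le\operatorname{fat}_\gamma(\mathcal F)$.

## 3 Oracle approximate vanishing ideal algorithm (OAVI)

### 3.1 Algorithm overview

Like Wirth et al. (2023), we assume an exact oracle unless stated otherwise. The *border* $\partial_d\mathcal O$ is the set of terms of degree $d$ all of whose proper divisors lie in $\mathcal O$.

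> **Algorithm 1: OAVI$(X,\psi,\tau)$.** Start with $\mathcal O=\{1\}$ and $\mathcal G=\emptyset$. For $d=1,2,\dots$, as long as $\partial_d\mathcal O\ne\emptyset$, process the terms $u\in\partial_d\mathcal O$ in increasing order:
>
> 1. Among the polynomials $g=u+\sum_{w\in\mathcal O}c_ww$ with $\|g\|_1\le\tau$, find one that minimizes $\|g\|^2$.
> 2. If $\|g\|^2\le\psi$, add $g$ to $\mathcal G$. Otherwise, add $u$ to $\mathcal O$.
>
> Return $(\mathcal G,\mathcal O)$.

The generators have distinct leading terms, each the product of a variable and a member of $\mathcal O$. Thus, $|\mathcal G|\le n|\mathcal O|$.

### 3.2 Independent order ideals

Our upper bounds use only one property of the algorithm, which corresponds to the maximality theorem of Wirth and Pokutta (2022).

**Definition 3.1** (Independence). An order ideal $\mathcal O$ is *$(\psi,\tau)$-independent* over $X$ if every monic polynomial $g$ with terms in $\mathcal O$ and $\|g\|_1\le\tau$ satisfies $\|g\|^2>\psi$.

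**Lemma 3.2.** *Let $X\subseteq[0,1]^n$. The set $\mathcal O$ in OAVI is always a $(\psi,\tau)$-independent order ideal. Every term in such an order ideal has degree less than $1/\psi$.*

*Proof.* By the definition of the border, $\mathcal O$ is an order ideal. A term $u\neq 1$ is added only after all smaller members of $\mathcal O$, and only if Step 1 finds no polynomial with error at most $\psi$. Since also $\|1\|^2>\psi$, independence follows.

Given $u\in\mathcal O_d$ with $d\ge1$, choose divisors $1=u_0\mid u_1\mid\dots\mid u_d=u$ with $\deg u_k=k$. Independence gives $\|u_k-u_{k-1}\|^2>\psi$. Moreover, $0\le u_{k-1}-u_k\le1$ on $X$. Hence,
$$d\psi<\sum_{k=1}^d\|u_k-u_{k-1}\|^2\le\sum_{k=1}^d\langle u_{k-1}-u_k,1\rangle\le1.\qquad\square$$

## 4 OAVI in high dimension

The following is our main result. We use the convention $0^0=1$.

**Theorem 4.1** (Exponent of $n$). *Let $\mathcal F$ be a feature class with critical margin $\gamma_*$, and let $q\ge1$ be an integer with*
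$$\gamma_*^{2q}<\psi<\gamma_*^{2q-2}.$$

1. *For every $\tau\ge2$ and $n\ge q$, some $\mathcal F$-data set with $n$ features gives $|\mathcal O|\ge\binom n{q-1}$ and $|\mathcal G|+|\mathcal O|\ge\binom nq$. This part needs only $\psi<\gamma_*^{2q-2}$.*
2. *There is a finite $\tau_0=\tau_0(\psi,\gamma_*)$, equal to $2$ if $q=1$, such that for $\tau_0\le\tau\le\infty$ every $\mathcal F$-data set gives $|\mathcal O|=O(n^{q-1})$ and $|\mathcal G|+|\mathcal O|=O(n^q)$.*
3. *For $\tau\ge(3/2)^D$ as in (1.1), every $\mathcal F$-data set gives $|\mathcal G|+|\mathcal O|=O(n^{3q})$.*

*The implied constants depend only on $\mathcal F$ and $\psi$.*

Unlike (1.1), this is not a statement about the degree at which OAVI stops. A finite class has $\gamma_*=0$, yet OAVI reaches degree $D$ on $\{0,1\}^D$ by Lemma 4.7 below. We show instead that $\mathcal O$ contains few terms of degree $q$ or more. The upper bounds are in Sections 4.1 and 4.2, the lower bound is in Section 4.3, and Section 4.4 combines them.

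### 4.1 Margin-dependent bound on $|\mathcal G|+|\mathcal O|$

For an integer $q\ge1$ and $\delta>0$, define
$$K=\lceil2q^3/\delta^2\rceil,\qquad R_0=0,\qquad R_{k+1}=1+(q-1)R_k.\tag{4.1}$$
The sequence $(R_k)$ is nondecreasing. We have $R_K=1$ for $q=1$ and $R_K=K$ for $q=2$.

**Theorem 4.2** (Bound on $|\mathcal O|$). *Let $X\subseteq[0,1]^n$, let $\gamma>0$ and $q\ge1$ satisfy $\gamma^{2q}<\psi$, and let $v=\operatorname{fat}_\gamma(X)$. Put $\delta=(\sqrt\psi-\gamma^q)/2$ in (4.1), and suppose that $\tau\ge1+qR_K$. Then, every $(\psi,\tau)$-independent order ideal satisfies*
$$|\mathcal O|\le e^{C(v+1)}n^{q-1},$$
*where $C$ depends only on $\psi$, $\gamma$, and $q$.*

The proof uses two lemmas. The first provides common centers for the factors of many terms. It is proved in Appendix A.

**Lemma 4.3** (Common centers). *Let $X\subseteq[0,1]^n$, $\gamma,\eta>0$, $d\ge1$, and $v=\operatorname{fat}_\gamma(X)$. For every set $\mathcal A$ of terms of degree $d$, there are a subset $\mathcal A'\subseteq\mathcal A$ and functions $y_1,\dots,y_d\colon[m]\to[0,1]$ such that:*

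- *$|\mathcal A|\le e^{c(v+1)}|\mathcal A'|$, where $c$ depends only on $d$ and $\eta$;*
- *for each $t_{i_1}\cdots t_{i_d}\in\mathcal A'$, we have $\max_k|t_{i_k}-y_k|\le\gamma+\eta$ on all but at most an $\eta$-fraction of $[m]$.*

The second lemma concerns a sequence of vectors, each close to a sum of $q$ vectors from a fixed pool. If the sequence is much longer than the pool, some member is close to a combination of *earlier* members with *bounded* coefficients. These are the two restrictions under which OAVI operates.

**Lemma 4.4** (Approximation by predecessors). *Let $0<\delta\le\varepsilon$, and let $K$ and $R_k$ be as in (4.1). In a Euclidean space, let $(h_a)_{a\in J}$ be a finite family of vectors of norm at most $1$, and let $w_1,\dots,w_N$ be vectors. Put*
$$B_0=\{0\},\qquad B_i=\Big\{\sum_{j\le i}c_jw_j\ \Big|\ \sum_{j\le i}|c_j|\le1\Big\}.$$
*Suppose that, for every $i\in[N]$,*

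- *(a) some $J_i\subseteq J$ with $|J_i|=q$ satisfies $\|w_i-\sum_{a\in J_i}h_a\|\le\varepsilon-\delta$, and*
- *(b) $\operatorname{dist}(w_i,\,qR_KB_{i-1})>\varepsilon$.*

*Then, $N\le K|J|/q$.*

*Proof.* We track how well the pool is approximated under $K$ coefficient bounds at once. Let
$$\phi_k(a,i)=\operatorname{dist}(h_a,R_kB_i)^2,\qquad\Phi(i)=\sum_{a\in J}\sum_{k=1}^K\phi_k(a,i).$$
The numbers $\phi_k(a,i)$ lie in $[0,1]$ and are nonincreasing in both $k$ and $i$. In particular, $\Phi(0)\le K|J|$. It suffices to prove $\Phi(i)\le\Phi(i-1)-q$ for all $i\in[N]$.

Fix $i$ and $k\in\{0,\dots,K-1\}$. For $a\in J_i$, let $\pi_a$ be the point of $R_kB_{i-1}$ nearest to $h_a$. Put
$$r=w_i-\sum_{a\in J_i}\pi_a,\qquad e=w_i-\sum_{a\in J_i}h_a .$$
We have $\|e\|\le\varepsilon-\delta$ by (a) and $\|r\|>\varepsilon$ by (b). Thus,
$$\sum_{a\in J_i}\langle h_a-\pi_a,r\rangle=\langle r-e,r\rangle\ge\delta\|r\|,$$
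so some $a\in J_i$ satisfies $\langle h_a-\pi_a,r\rangle\ge\delta\|r\|/q$. Let $\lambda=\delta/(q\|r\|)\le1$. The point
$$\pi_a+\lambda r=(1-\lambda)\pi_a+\lambda\Big(w_i-\sum_{b\in J_i\setminus\{a\}}\pi_b\Big)$$
is a convex combination of two points of $R_{k+1}B_i$. Hence,
$$\phi_{k+1}(a,i)\le\|h_a-\pi_a-\lambda r\|^2\le\phi_k(a,i-1)-\delta^2/q^2 .$$
For all other $b\in J_i$, monotonicity gives $\phi_{k+1}(b,i)\le\phi_k(b,i-1)$. Summing over $J_i$ and $k$, we obtain
$$\sum_{a\in J_i}\sum_{k=1}^K\phi_k(a,i)\le\sum_{a\in J_i}\sum_{k=0}^{K-1}\phi_k(a,i-1)-\frac{K\delta^2}{q^2}\le\sum_{a\in J_i}\sum_{k=1}^{K}\phi_k(a,i-1)+q-2q.$$
The contributions of $a\notin J_i$ do not increase, so $\Phi(i)\le\Phi(i-1)-q$. $\square$

*Proof of Theorem 4.2.* For $\mathcal A\subseteq\mathcal O_q$, let $\operatorname{sh}(\mathcal A)\subseteq\mathcal O_{q-1}$ be its *shadow*, the set of terms of degree $q-1$ that divide a member of $\mathcal A$. Since $\gamma^q<\sqrt\psi-\delta$, we can fix $\eta>0$ with
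$$(\gamma+\eta)^{2q}+\eta\le(\sqrt\psi-\delta)^2.$$
Let $M=Ke^{c(v+1)}$, where $c=c(q,\eta)$ is from Lemma 4.3.

*Step 1: Shadows are large.* We claim that
$$|\mathcal A|\le M\,|\operatorname{sh}(\mathcal A)|\quad\text{for all }\mathcal A\subseteq\mathcal O_q.\tag{4.2}$$
Take $\mathcal A'$ and $y_1,\dots,y_q$ from Lemma 4.3. For $u=t_{i_1}\cdots t_{i_q}\in\mathcal A'$, telescoping gives the following identity of functions on $[m]$:
$$u=\prod_{k=1}^q(t_{i_k}-y_k)+\sum_{p=1}^q\ y_p\prod_{k<p}(t_{i_k}-y_k)\prod_{k>p}t_{i_k}.\tag{4.3}$$
The first product has absolute value at most $1$ everywhere, and at most $(\gamma+\eta)^q$ outside an $\eta$-fraction of the samples. Its norm is therefore at most $\sqrt\psi-\delta$.

The $p$th summand in (4.3) has norm at most $1$. It depends on $u$ only through the pair $a=(p,u/t_{i_p})$, so we may call it $h_a$. Each $u$ gives $q$ distinct pairs, and the set $J$ of all pairs that occur satisfies $|J|\le q|\operatorname{sh}(\mathcal A)|$.

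List $\mathcal A'$ in increasing order as $w_1,\dots,w_N$, and let $\varepsilon=\sqrt\psi$. Hypothesis (a) of Lemma 4.4 holds by (4.3). Hypothesis (b) holds because $\mathcal O$ is $(\psi,\tau)$-independent and $\tau\ge1+qR_K$. Thus, $|\mathcal A'|\le K|\operatorname{sh}(\mathcal A)|$, which proves (4.2).

*Step 2: Counting terms of degree at least $q$.* Each member of $\mathcal A$ has at most $q$ divisors of degree $q-1$. By (4.2), if $\mathcal A\ne\emptyset$, some $w\in\operatorname{sh}(\mathcal A)$ divides at most $qM$ members of $\mathcal A$. Starting with $\mathcal A=\mathcal O_q$, repeatedly choose such a $w$ and remove its multiples from $\mathcal A$, until $\mathcal A$ is empty. No $w$ is chosen twice, so there are at most $|\mathcal O_{q-1}|\le n^{q-1}$ rounds.

Let $u\in\mathcal O$ have degree at least $q$. All its divisors of degree $q$ lie in $\mathcal O_q$. Assign $u$ to the first round in which one of them is removed, and let $w$ be the term chosen in that round. Then $w\mid u$.

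If $t_i$ divides $u/w$, then $wt_i$ is a divisor of $u$ of degree $q$, so it still belongs to $\mathcal A$ at the start of the round. At most $qM$ variables satisfy $wt_i\in\mathcal A$ at that time. Thus, $u/w$ is a term in these variables, and its degree is less than $1/\psi$ by Lemma 3.2. Each round is therefore assigned at most $(qM+1)^{1/\psi}$ terms.

Finally, there are at most $qn^{q-1}$ terms of degree less than $q$. Hence,
$$|\mathcal O|\le\big(q+(qM+1)^{1/\psi}\big)\,n^{q-1}\le e^{C(v+1)}n^{q-1}.\qquad\square$$

### 4.2 Moderate coefficient bounds

For $q\ge3$, the radius required in Theorem 4.2 is exponential in $K$. A much smaller radius suffices if we accept a larger exponent.

We use Natarajan's lemma (Natarajan, 1989; Shalev-Shwartz and Ben-David, 2014, Lemma 29.4). Let $H\subseteq[n]^d$, and suppose that no projection of $H$ onto $p$ coordinates contains a product of $p$ two-element sets. Then, $|H|\le(dn^2)^{p-1}$.

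**Theorem 4.5** (Moderate $\tau$). *Let $X\subseteq[0,1]^n$, let $\gamma>0$ and an integer $p\ge1$ satisfy $(2\gamma)^{2p}<\psi$, and let $v=\operatorname{fat}_\gamma(X)$. If $\tau\ge2^p$, every $(\psi,\tau)$-independent order ideal satisfies*
$$|\mathcal O|\le e^{C(v+1)}n^{2p-2},$$
*where $C$ depends only on $\psi$, $\gamma$, and $p$.*

*Proof.* Fix $\eta>0$ with $(2\gamma+2\eta)^{2p}+2\eta\le\psi$. For $1\le d<1/\psi$, apply Lemma 4.3 to $\mathcal A=\mathcal O_d$. Let $H\subseteq[n]^d$ consist of the index tuples of the terms in $\mathcal A'$.

Suppose that the projection of $H$ onto a set $P$ of $p$ coordinates contains $\prod_{k\in P}\{a_k,b_k\}$, where $a_k>b_k$. The polynomial
$$g=\prod_{k\in P}(t_{a_k}-t_{b_k})$$
is monic and satisfies $\|g\|_1\le2^p$. Each of its terms divides a member of $\mathcal A'$ and thus lies in $\mathcal O$.

One tuple in $H$ has the entry $a_k$ at every $k\in P$, and another has the entry $b_k$ at every $k\in P$. Hence, outside a $2\eta$-fraction of the samples, both $t_{a_k}$ and $t_{b_k}$ are within $\gamma+\eta$ of $y_k$ for all $k\in P$. Since $|g|\le1$ everywhere,
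$$\|g\|^2\le(2\gamma+2\eta)^{2p}+2\eta\le\psi,$$
which contradicts independence.

Natarajan's lemma now gives $|\mathcal O_d|\le e^{c(v+1)}(dn^2)^{p-1}$. Summing over $d$ and using Lemma 3.2 completes the proof. $\square$

**Remark 4.6** (Other algorithms). Theorems 4.2 and 4.5 apply to every method that returns an independent order ideal. With an oracle of additive accuracy $\epsilon<\psi$, OAVI returns a $(\psi-\epsilon,\tau)$-independent one. ABM, run with the border of Section 3.1 and singular value threshold $\sqrt{m\psi}$, returns a $(\psi,\infty)$-independent one, because the coefficient vector of a monic polynomial has Euclidean norm at least $1$.

### 4.3 Matching lower bound

We first show that independent signs in the coordinates force OAVI to keep all square-free terms of low degree.

**Lemma 4.7** (Independent signs). *Let $n\ge q\ge1$, let $\gamma>0$ satisfy $\gamma^{2q-2}>\psi$, and fix $\tau\in[2,\infty]$. Consider a random point*
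$$\mathbf x=\mathbf z+(\rho_1\xi_1,\dots,\rho_n\xi_n)\in[0,1]^n,$$
*where the $\rho_i\ge\gamma$ are constants and $\xi$ is uniform on $\{\pm1\}^n$ and independent of $\mathbf z$. Let $X^{(k)}\subseteq[0,1]^n$ be data sets whose empirical moments converge to those of $\mathbf x$. Then, for all large $k$, the output of OAVI on $X^{(k)}$ satisfies $|\mathcal O|\ge\binom n{q-1}$ and $|\mathcal G|+|\mathcal O|\ge\binom nq$.*

*Proof.* Let $g$ be monic with leading term $u=\prod_{i\in S}t_i$, where $|S|\le q-1$, and let $\xi_S=\prod_{i\in S}\xi_i$. A term smaller than $u$ is not a multiple of $u$. It therefore omits a variable $t_i$ with $i\in S$ and is orthogonal to $\xi_S$. By the Cauchy–Schwarz inequality,
$$\mathbb E[g(\mathbf x)^2]\ge\big(\mathbb E[g(\mathbf x)\xi_S]\big)^2=\prod_{i\in S}\rho_i^2\ge\gamma^{2q-2}>\psi.\tag{4.4}$$

To transfer (4.4) to $X^{(k)}$, we need a bound, independent of the data, on the coefficients of the polynomials of degree less than $q$ found in Step 1 of OAVI. For finite $\tau$, this is immediate.

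For $\tau=\infty$, let $\Gamma$ be the Gram matrix of the current set $\mathcal O$, and let $\ell\le\binom{n+q}q$ be its size. Its determinant is the product of the squared Gram–Schmidt residuals, which is at least $\psi^\ell$ by independence. Its trace is at most $\ell$. Thus, its smallest eigenvalue is at least $(\psi/\ell)^\ell$. The least-squares coefficients $\mathbf c$ for a border term $u$ satisfy $\mathbf c^\intercal\Gamma\mathbf c\le\|u\|^2\le1$, so they are bounded in terms of $n$, $q$, and $\psi$.

The mean squared error over $X^{(k)}$ converges to $\mathbb E[g(\mathbf x)^2]$ uniformly over polynomials of bounded degree and bounded coefficients. By (4.4), for large $k$, every square-free border term of degree less than $q$ is added to $\mathcal O$. By induction on the degree, $\mathcal O$ contains all square-free terms of degree less than $q$. Every square-free term of degree $q$ then lies in the border and contributes an element to $\mathcal G$ or $\mathcal O$. $\square$

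Shattering only prescribes on which side of a gap each value lies, whereas Lemma 4.7 needs a product structure. Ramsey's theorem supplies it, as we show in Appendix B.

**Lemma 4.8** (Boxes). *Let $0<\gamma<\gamma_*$ and $n\ge1$. There is a sequence of $\mathcal F$-data sets, each with $2^n$ points, whose points converge to the $2^n$ vertices of an axis-parallel box in $[0,1]^n$ with all side lengths at least $2\gamma$.*

### 4.4 Exponent and computational complexity

*Proof of Theorem 4.1.* Part 1 is immediate for $q=1$, since $1\in\mathcal O$ and every variable lies in the border. For $q\ge2$, choose $0<\gamma<\gamma_*$ with $\gamma^{2q-2}>\psi$. Apply Lemma 4.7 to the sequence from Lemma 4.8, with $\mathbf z$ the center of the box.

For Part 2, define $\gamma>\gamma_*$ by $\gamma^q=(\gamma_*^q+\sqrt\psi)/2$. Then $\gamma^{2q}<\psi$ and $\operatorname{fat}_\gamma(\mathcal F)<\infty$. Lemma 3.2, Theorem 4.2, and $|\mathcal G|\le n|\mathcal O|$ give the claim with $\tau_0=1+qR_K$.

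Part 3 follows from (1.1) if $D\le3q$. Otherwise, $4^{-3q}>\psi>\gamma_*^{2q}$, so $\gamma_*<1/8$ and $2\gamma_*\le\gamma_*^{2/3}$. Let $p=\lceil3q/2\rceil$. Then
$$(2\gamma_*)^{2p}\le\gamma_*^{2q}<\psi .$$
Moreover, $D\ge3q+1\ge2p$, so $\tau\ge(9/4)^p\ge2^p$. Theorem 4.5, applied with $\gamma$ slightly larger than $\gamma_*$, gives $|\mathcal G|+|\mathcal O|=O(n^{2p-1})$. Since $2p-1\le3q$, the claim follows. $\square$

**Corollary 4.9** (Complexity). *Let $\mathcal F$ be a feature class and $\tau\ge2$. If $\psi>\gamma_*^2$, OAVI can be run on $\mathcal F$-data sets in time $O(mn)$ in the real number model. If $\psi<\gamma_*^2$, then for every $n\ge2$ some $\mathcal F$-data set gives $|\mathcal G|+|\mathcal O|\ge\binom n2$.*

*Proof.* In the first case, $|\mathcal O|=O(1)$ by Theorem 4.1. There are $n$ border terms of degree $1$ and $O(1)$ of higher degree. For each, the required evaluations and inner products take time $O(m)$. The remaining convex quadratic program has bounded dimension and can be solved exactly in constant time. The second case is Part 1 of Theorem 4.1 with $q=2$. $\square$

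Since OAVI evaluates every border term on all samples, it takes time $O(mn)$ at every tolerance if and only if $\gamma_*=0$. Up to measurability conditions, these classes are exactly the *uniform Glivenko–Cantelli classes* (Alon et al., 1997).

## 5 Examples

### 5.1 Example: structured features

**Neurons.** Fix $k$, and let $\mathcal F$ consist of all functions $\omega\mapsto a(\mathbf w^\intercal\omega)$ on $\mathbb R^k$, where $a\colon\mathbb R\to[0,1]$ is nondecreasing. This includes ReLU units after min-max scaling. If $\gamma_*$ were positive, arbitrarily large sets would be shattered with a common threshold (Appendix B), and hence by half-spaces in $\mathbb R^k$. Thus, $\gamma_*=0$. For a layer with $k$ inputs, the cost of OAVI is linear in the width.

**Lipschitz features.** Let $\mathcal F$ consist of the $L$-Lipschitz functions from $[0,1]^k$ to $[0,1]$. Any two points of a $\gamma$-shattered set are at distance at least $2\gamma/L$. Again, $\gamma_*=0$.

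**Binary features.** A $\{0,1\}$-valued class has $\gamma_*=0$ if its VC dimension is finite and $\gamma_*=1/2$ otherwise. For $\tau\ge(3/2)^D$, Theorem 4.1 and (1.1) show that the worst-case output size is $\Theta(n)$ in the first case and $\Theta(n^D)$ in the second. No intermediate growth occurs.

### 5.2 Example: noisy features

**Corollary 5.1** (Noise). *Let $\mathcal F$ have critical margin $0$, and let $\sigma>0$ satisfy $\sigma^{2q}<\psi<\sigma^{2q-2}$.*

1. *Let $\tau$ be large enough in terms of $\psi$ and $\sigma$; for $q=1$, any $\tau\ge2$ suffices. If $X\subseteq[0,1]^n$ differs from an $\mathcal F$-data set by at most $\sigma$ in every entry, then $|\mathcal G|+|\mathcal O|=O(n^q)$.*
2. *Fix $\tau\ge2$ and $n\ge q$. Draw clean samples independently from any distribution on $[\sigma,1-\sigma]^n$, and add independent noise, uniform on $\{\pm\sigma\}$, to every entry. Then, almost surely, $|\mathcal G|+|\mathcal O|\ge\binom nq$ for all large $m$.*

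*Proof.* For Part 1, choose $\eta>0$ with $(\sigma+\eta)^{2q}<\psi$. Samples that are $(\sigma+\eta)$-shattered by the noisy features are $\eta$-shattered by the clean ones. Thus, $\operatorname{fat}_{\sigma+\eta}(X)\le\operatorname{fat}_\eta(\mathcal F)<\infty$, and Theorem 4.2 applies. Part 2 follows from Lemma 4.7 and the strong law of large numbers. $\square$

For instance, $\psi=10^{-4}$ and $\sigma=0.05$ give exponent $2$, compared with $7$ in (1.1).

### 5.3 Example: sharpness of the assumptions

**Excluded tolerances.** Let $0<\gamma<1/2$, let $\psi=\gamma^{2q}$, and let $\tau\ge(3/2)^q$. Consider the coordinate functions on $\prod_{i\ge1}\{0,2\gamma_i\}$.

- If $\gamma_i=\gamma$ for all $i$, the polynomials $\prod_{k=1}^q(t_{i_k}-\gamma)$ show that $\mathcal O_q=\emptyset$. The output size is $O(n^q)$.
- If $\gamma_i\le1/2$ decreases strictly to $\gamma$, Lemma 4.7 applied to the first $n$ coordinates gives output size at least $\binom n{q+1}$.

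Both classes have critical margin $\gamma$. Hence, $\gamma_*$ does not determine the exponent at $\psi=\gamma_*^{2q}$.

**Dependence on $v$.** Let $\gamma^{2q}<\psi<4^{-q}$ and $X=\{0,1\}^n$. Lemma 4.7 gives $|\mathcal O|\ge\binom nq$. Also, $v\le\log_2n$, because each sign pattern needs its own feature. The factor $e^{C(v+1)}$ in Theorem 4.2 therefore cannot be replaced by $2^{o(v)}$.

**Dependence on $\tau$.** Part 2 of Theorem 4.1 can fail for $q=2$ and $\tau=2$. The coordinate functions on $\{0.8,1\}^{\mathbb N}$ have $\gamma_*=0.1$, so $\psi=0.0005$ gives $q=2$. On $X=\{0.8,1\}^n$, write $t_i=0.9+0.1\xi_i$. All variables enter $\mathcal O$ by (4.4).

For $i<j$, let $W=\xi_i+2\xi_j$, so that $\|W\|^2=5$. We have $\langle t_it_j,W\rangle=0.27$, while $|\langle w,W\rangle|\le0.2$ for every term $w<t_it_j$. Every monic $g$ with leading term $t_it_j$ and $\|g\|_1\le2$ thus satisfies $\|g\|^2\ge0.07^2/5>\psi$. Hence, $|\mathcal O|\ge\binom n2$.

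Some condition on $\tau$ is therefore necessary, but we have not determined the weakest one. For $q\ge3$, our $\tau_0$ is exponential in $(\sqrt\psi-\gamma_*^q)^{-2}$, and we do not know whether a polynomial radius already gives the exact exponent. Our constants are also large, so the results describe growth in $n$ and do not predict running times on small data sets.

## Appendix A: Common centers

We use the following result of Haussler et al. (1994). If $Z$ is finite and $H\subseteq\{0,1\}^Z$ has VC dimension at most $v$, the subgraph of the hypercube induced by $H$ has an orientation in which every out-degree is at most $v$. The predictor below is their one-inclusion predictor, adapted to partial concepts as in Long (2001) and Alon et al. (2021).

*Proof of Lemma 4.3.* Let $b=\lceil1/\eta\rceil$ and $s=\lceil2db/\eta\rceil\,v$.

*Labels.* For a threshold $r\in\{1/b,2/b,\dots,1\}$, the *label* of feature $i$ at sample $j$ is $1$ if $t_i(j)\ge r+\gamma$, is $0$ if $t_i(j)\le r-\gamma$, and is undefined otherwise. For $Z\subseteq[m]$, let $H_r(Z)\subseteq\{0,1\}^Z$ consist of the label vectors of those features whose labels are defined on all of $Z$. Its VC dimension is at most $v$. Fix an orientation as above for every pair $(r,Z)$.

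*Predictions.* Draw $j_1,\dots,j_s$ independently and uniformly from $[m]$. For a feature $i$ and a threshold $r$, let $Z'$ be the set of drawn samples at which the label is defined. At $j\in Z'$, predict the known label. At $j\notin Z'$, consider the members of $H_r(Z'\cup\{j\})$ that agree with the known labels on $Z'$:

- if there is none, predict $0$;
- if there is one, predict its value at $j$;
- if there are two, they form an edge, and we predict the value of its head at $j$.

An *error* is a prediction that differs from a defined label.

Let $j_0$ be a further independent uniform sample. Fix the tuple $(j_0,\dots,j_s)$, and let $Z$ be the set of its entries with defined labels. Suppose that predicting at one entry from the other $s$ entries results in an error. Then that entry occurs only once in the tuple, and the label vector of feature $i$ in $H_r(Z)$ is the tail of an edge in the direction of that entry. This happens for at most $v$ of the $s+1$ positions. By exchangeability, the probability of an error at $j_0$ is at most $v/(s+1)$.

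*Centers.* Let $\hat t_i(j)$ be the largest threshold at which the prediction for feature $i$ at $j$ is $1$, or $0$ if there is none. Suppose that no threshold produces an error for $i$ at $j$. Then
$$\hat t_i(j)-\gamma\le t_i(j)\le\hat t_i(j)+1/b+\gamma .$$
The left inequality is trivial if $\hat t_i(j)=0$, and otherwise follows from the prediction $1$ at the threshold $\hat t_i(j)$. The right inequality is trivial if $\hat t_i(j)=1$, and otherwise follows from the prediction $0$ at the next threshold.

For $t_{i_1}\cdots t_{i_d}\in\mathcal A$, consider the fraction of samples at which $\max_k|t_{i_k}-\hat t_{i_k}|>\gamma+\eta$. By a union bound over factors and thresholds, its expectation is at most $dbv/(s+1)\le\eta/2$. By Markov's inequality, it is at most $\eta$ with probability at least $1/2$. Hence, for some choice of $j_1,\dots,j_s$, it is at most $\eta$ for at least half of the terms in $\mathcal A$.

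Fix that choice. The function $\hat t_i$ is determined by the $bs$ labels of feature $i$ at the drawn samples, each of which has three possible states. The tuple $(\hat t_{i_1},\dots,\hat t_{i_d})$ thus takes at most $3^{dbs}$ values. Let $(y_1,\dots,y_d)$ be its most frequent value among the terms just selected, and let $\mathcal A'$ consist of the selected terms with this value. Then $|\mathcal A|\le2\cdot3^{dbs}|\mathcal A'|$, as required. $\square$

## Appendix B: Boxes in shattered classes

*Proof of Lemma 4.8.* Choose $\gamma<\gamma'<\gamma_*$. There are arbitrarily large $\gamma'$-shattered sets, and their thresholds lie in $[0,1]$. Cover $[0,1]$ by finitely many intervals of length $\gamma'-\gamma$. By the pigeonhole principle, there are arbitrarily large sets that are $\gamma$-shattered with a threshold $r$ common to all their points.

Next, we exchange the roles of features and samples, as in Assouad (1983). Given $N$, take such a set with $2^N$ points, and index its points as $\omega_A$ for $A\subseteq[N]$. Choose $f_1,\dots,f_N\in\mathcal F$ with
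$$f_i(\omega_A)\ge r+\gamma\ \text{ if }i\in A,\qquad f_i(\omega_A)\le r-\gamma\ \text{ if }i\notin A.$$

Fix an integer $k\ge1$. Color every set $Q=\{i_1<\dots<i_{n+1}\}\subseteq[N]$ with the matrix
$$\Big(\big\lfloor k\,f_{i_a}(\omega_{Q\setminus\{i_b\}})\big\rfloor\Big)_{a,b\in[n+1]}.$$
The number of colors does not depend on $N$. By Ramsey's theorem, for large $N$ there are indices
$$j_1<j_1'<\dots<j_n<j_n'<j_*$$
all of whose $(n+1)$-element subsets have the same color.

Let $X^{(k)}$ have the features $f_{j_1},\dots,f_{j_n}$ and the $2^n$ samples $\omega_A$ for which $A$ consists of one element from each pair $\{j_a,j_a'\}$. The value $\lfloor kf_{j_a}(\omega_A)\rfloor$ depends only on $a$ and on whether $j_a\in A$:

- if $j_a\in A$, taking $Q=A\cup\{j_*\}$ shows that it is entry $(a,n+1)$ of the common color;
- if $j_a\notin A$, taking $Q=A\cup\{j_a\}$ shows that it is entry $(a,a)$.

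Thus, the values of the $a$th feature form two groups of diameter at most $1/k$ that are at least $2\gamma$ apart. Every combination of groups across the $n$ features occurs exactly once. The points of $X^{(k)}$ are therefore within $1/k$, in each coordinate, of the vertices of a box in $[0,1]^n$ with side lengths at least $2\gamma$. By compactness, these boxes converge along a subsequence as $k\to\infty$. $\square$
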